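# A Treewidth Dichotomy for Maximum Satisfiability in Difference Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum satisfiability is fixed-parameter tractable by treewidth for the usual qualitative temporal calculi, but W[1]-hard for the simple temporal problem (STP). We show that this contrast is an exact dichotomy. Let **A** be any finite set of relations, over the integers or the rationals, defined by Boolean combinations of difference constraints $x-y\le c$. Call **A** *qualitative* if its instances have the same optima over some finite or $\omega$-categorical structure. If **A** is qualitative, then MaxCSP(**A**) is solvable in $2^{O(w\log w)}\|I\|$ time on instances $I$ of treewidth $w$. Otherwise, it is W[$i$]-hard for every $i$, even when parameterized by pathwidth, and the exponent of the $\|I\|^{O(w)}$ algorithm is optimal up to a constant factor under the exponential-time hypothesis. Moreover, **A** is qualitative exactly when optimal solutions always exist within a fixed time window, or can always be described by their order alone. These results extend to finite-valued cost functions. For finite sublanguages of STP we obtain a syntactic criterion, which also covers unary constraints. For disjunctive languages with absolute time bounds, we show that tractability no longer implies being qualitative.

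## 1 Introduction

The *simple temporal problem* (STP) of Dechter, Meiri and Pearl [9] describes events by bounds on the time that passes between them. Closing such bounds under Boolean combinations gives *difference logic*, which contains the disjunctive temporal problems used in planning, scheduling and verification [8]. When the constraints conflict, one wants to satisfy as many as possible. This is the problem MaxCSP(**A**), where the *language* **A** lists the permitted kinds of constraints.

Fichte, Groven, Jonsson, Lagerkvist and de Vlas [10] proved that this problem for STP is W[1]-hard by treewidth, even with constants of magnitude one. They observed that it is fixed-parameter tractable (FPT) for qualitative calculi such as Allen's algebra, and suggested that qualitative and quantitative optimization differ fundamentally. Their results leave open where the boundary lies, and whether anything lies between the two behaviours.

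The presence of numbers in a language does not decide the matter. For example, $\{x-y\ge1\}$ and $\{|x-y|=1\}$ are tractable by treewidth, while $\{x-y=1\}$ is hard. The language $\{|x-y|\le1,\ x\ne y\}$ is tractable over $\mathbb Q$ and hard over $\mathbb Z$.

We determine the boundary for every finite difference logic language, of any arity, in discrete and in dense time (Theorem 3). There are two reasons for tractability. A language may be *bounded*, meaning that every instance has an optimal solution in a window of fixed length. It may also be *ordinal*, meaning that every instance has an optimal solution in which only the order of the events matters. These are exactly the languages that can be reformulated over a finite or $\omega$-categorical structure, which is the standard model-theoretic notion of a qualitative formalism [4]. For each fixed treewidth, they are solvable in linear time (Section 3).

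Every other language can measure arbitrarily long distances up to a constant additive error (Sections 4 and 5.1). This lets it simulate any binary CSP while increasing the pathwidth by only a constant (Section 5.2). In particular, the single relation $x-y=1$ is W[$i$]-hard for every $i$ by pathwidth, a parameter raised in [10].

Difference logic is invariant under translation of time. In Section 6 we add absolute time bounds. We classify all finite sublanguages of STP, unary constraints included, and give a disjunctive language with absolute bounds that is FPT without being qualitative.

The closest structural results are those of Bodirsky, Martin and Mottet [5] on relations definable in $(\mathbb Z,<)$. They build on [2] and were corrected and simplified by Pieper [14]. From this work we take three ideas: an extended time line, the study of pairs that cannot be pulled infinitely far apart, and the iteration of contracting maps. For relations over $\mathbb Z$, our structural trichotomy is essentially contained in their results. Their setting has only finitely many points in a bounded interval. We therefore work with distances up to additive error, which also handles dense time. We treat costs through sets of optimal solutions, as is usual for valued CSPs [1].

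On the algorithmic side, Dabrowski, Jonsson, Ordyniak and Osipov proved XP membership and W[1]-hardness for difference logic satisfiability with bounded constants [8], and gave the patchwork algorithm that we adapt [7]. Our final reduction follows the Sidon set construction in [10]. The hardness results of [8, 10] concern particular languages. The task here is to carry out such a reduction in a language about which we know only that it is not qualitative.

## 2 Preliminaries

We write $\|I\|$ for the size of an instance $I$ and $n$ for its number of variables. The language is always fixed, and hidden constants may depend on it.

### 2.1 Constraint Satisfaction

A *cost function* over a set $D$ is a map $\varphi:D^r\to\mathbb N$ with finite range. Rational costs reduce to this case by scaling and shifting. A *language* **A** is a finite set of cost functions. An *instance* $I=(V,C)$ consists of a finite set $V$ of variables and a finite multiset $C$ of constraints $\varphi(v_1,\dots,v_r)$, where $\varphi\in\mathbf A$ and variables may repeat. The cost of an assignment $f:V\to D$ is the sum of the costs of the constraints, and $\mathrm{opt}(I)$ is the least such cost.

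> **VCSP(A)**
> *Input:* An instance $I$ and an integer $m$.
> *Question:* Is $\mathrm{opt}(I)\le m$?

We view a relation as the function that is $0$ on its tuples and $1$ elsewhere. For a language of relations, VCSP(**A**) is thus MaxCSP(**A**).

A *gadget* is an instance with a tuple of distinct distinguished variables. Its *excess* at a tuple $\bar a$ is the least cost of an assignment giving these variables the values $\bar a$, minus the optimum. It *accepts* $\bar a$ if the excess is zero. Each copy of a gadget receives fresh non-distinguished variables.

We often use the following *sum rule*. Suppose one assignment is optimal for each of several instances. Then the optimum of their union is the sum of their optima, and an assignment is optimal for the union exactly when it is optimal for each of them.

A language is *qualitative* if its symbols can be reinterpreted as cost functions over a countable set $\Omega$ so that

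1. every instance keeps its optimum, and
2. the group of cost-preserving permutations of $\Omega$ has finitely many orbits on $\Omega^r$, for every $r$.

Condition 2 says that the new structure is finite or $\omega$-categorical. The following obstruction is standard (cf. [3]).

**Lemma 1.** *Suppose there are infinitely many gadgets of the same arity such that no tuple is accepted by two of them. Then the language is not qualitative.*

*Proof.* Gluing any two of the gadgets along their distinguished variables gives an instance whose optimum exceeds the sum of the two optima. Suppose $\Omega$ exists. Each gadget accepts some tuple over $\Omega$, and two of these tuples lie in the same orbit. The two corresponding gadgets then accept a common tuple, so their glued optimum over $\Omega$ equals the sum. This contradicts condition 1. ∎

### 2.2 Relations and Constraint Languages

From now on, $D\in\{\mathbb Z,\mathbb Q\}$. An *atom* is an inequality $x-y\le c$ with $c\in\mathbb Z$, and its *magnitude* is $|c|$. A *formula* is a Boolean combination of atoms, so strict inequalities and equations are available. In a *difference language*, each level set of each cost function is defined by a formula. We fix these formulas and an integer $k\ge1$ bounding the magnitudes of their atoms.

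A difference language is

- *bounded* if, for some integer $s$, every instance has an optimal assignment with values in $[0,s)$;
- *ordinal* if every instance has an optimal assignment with values in $(k+1)\mathbb Z$.

On $(k+1)\mathbb Z$, an atom of magnitude at most $k$ depends only on the order of its arguments, which explains the second name.

### 2.3 Parameterized Complexity

The *primal graph* of an instance joins distinct variables that share a constraint. The treewidth and pathwidth of the instance are those of this graph. In running times we take the width to be at least $2$. ETH denotes the exponential-time hypothesis. We reduce from the following problem.

> **Binary CSP**
> *Input:* A graph $H=(U,E)$, disjoint finite sets $A_u$ for $u\in U$, and a set $R_{uv}\subseteq A_u\times A_v$ of allowed pairs for each edge $uv$.
> *Question:* Can one choose an element of each $A_u$ so that every edge receives an allowed pair?

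**Theorem 2 ([6, 13]).** *Binary CSP parameterized by the pathwidth $p$ of $H$ is W[$i$]-hard for every $i$. Under ETH, it has no $f(p)\|I\|^{o(p)}$-time algorithm for any computable $f$.*

The first statement holds already for List Coloring [6]. The second holds for Multicolor Clique [13], where $H$ is complete.

## 3 Qualitative Languages are Tractable

We state the full classification and then prove its algorithmic part.

**Theorem 3.** *Let* **A** *be a finite difference language over $\mathbb Z$ or $\mathbb Q$. Then* **A** *is qualitative if and only if it is bounded or ordinal. Furthermore, with $w$ denoting treewidth:*

1. *If* **A** *is qualitative, then* VCSP(**A**) *is solvable in $2^{O(w\log w)}\|I\|$ time.*
2. *Otherwise,* VCSP(**A**) *is solvable in $\|I\|^{O(w)}$ time, but it is W[$i$]-hard for every $i$ when parameterized by the pathwidth $p$. Under ETH, it has no $f(p)\|I\|^{o(p)}$-time algorithm for any computable $f$.*

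Since $w\le p$, the lower bounds also hold for treewidth. The upper bounds use dynamic programming in the manner of [7, 8, 10].

**Lemma 4.** *The least cost of an assignment into $D\cap[0,s)$ can be computed in $(sw)^{O(w)}\|I\|$ time. The least cost of an assignment into $(k+1)\mathbb Z$ can be computed in $w^{O(w)}\|I\|$ time.*

*Proof.* We summarize an assignment by its *pattern*:

- for $\mathbb Z\cap[0,s)$, the assignment itself;
- for $\mathbb Q\cap[0,s)$, the integer parts and the weak order of the fractional parts;
- for $(k+1)\mathbb Z$, the weak order of the values.

In each case the pattern determines all atoms of magnitude at most $k$, and hence all costs. There are at most $(sb)^b$ patterns on $b$ variables, where we take $s=1$ in the third case. Two patterns that agree on their common variables have a common extension, since this is true of weak orders.

Compute a tree decomposition of width at most $2w+1$ in $2^{O(w)}n$ time [12], and make it nice, with empty leaf and root bags. Charge each constraint to one bag containing its variables. For each node and each pattern $\pi$ on its bag, store the least cost of the constraints charged to its subtree, over all extensions of $\pi$.

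This value is the cost under $\pi$ of the constraints charged to the node, plus a contribution from the children. An introduce node uses the child's value at the restriction of $\pi$. A forget node minimizes over extensions of $\pi$. A join node adds the two values at $\pi$. The introduce and join rules are correct because compatible patterns have a common extension. The root gives the answer within the stated time. ∎

This gives the time bound in part 1 for bounded and ordinal languages. For an arbitrary difference language, any gap larger than $k+1$ between consecutive values of an assignment can be narrowed to $k+1$ without changing the cost. Hence $s=(k+1)n$ always suffices, which gives the upper bound in part 2.

**Lemma 5.** *Bounded languages and ordinal languages are qualitative.*

*Proof.* In the bounded case, take $\Omega=D\cap[0,s)$. This set is finite for $D=\mathbb Z$. For $D=\mathbb Q$, applying an increasing bijection of $\mathbb Q\cap[0,1)$ to the fractional parts preserves costs. These maps have finitely many orbits on each $\Omega^r$.

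In the ordinal case, take $\Omega=\mathbb Q$, and give each tuple the cost of a tuple over $(k+1)\mathbb Z$ with the same weak order. All increasing bijections of $\mathbb Q$ preserve these costs. ∎

## 4 All Other Languages are Rigid

Fix a difference language **A**. We study the transformations of time that preserve optimality. We show that, unless **A** is bounded or ordinal, they nearly preserve distances along an arithmetic progression.

### 4.1 An Extended Time Line

Order $D^*=\mathbb Q\times D$ lexicographically, and put $(q,a)+t=(q,a+t)$ for $t\in D$. The sets $\{q\}\times D$ are called *blocks*, and we identify $D$ with one of them. Points in the same block have a difference in $D$. Points in different blocks are *far*, and their difference is $\pm\infty$. This gives every formula a meaning over $D^*$.

A subset of $D^*$ covered by finitely many intervals of finite length can be *packed* into a bounded subset of $D$. To do so, translate its part in each block separately, keep the parts in order, and leave gaps larger than $k$ between them. We may choose these gaps freely and leave the part in $D$ in place. Packing preserves the truth values of all atoms of magnitude at most $k$.

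Consequently, the cost functions extend to $D^*$, and passing to $D^*$ changes neither optima nor excesses at tuples from $D$. The optimal assignments of an instance are defined by a formula.

A map $e:D^*\to D^*$ is *safe* if, for every instance, $e\circ f$ is an optimal assignment whenever $f$ is. Safe maps are closed under composition. A gadget that accepts a tuple also accepts all its safe images.

Every map that preserves the truth values of all atoms is safe. Examples are translations of individual blocks and increasing permutations of the blocks. For $D=\mathbb Q$, we may also apply to a block any increasing bijection that commutes with adding $1$. Using piecewise linear bijections of this kind, we obtain:

(∗) *If two pairs satisfy the same atoms, then a safe map sends the first to the second.*

The next lemma is a version, for optimal assignments, of the compactness argument in [5, 14].

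**Lemma 6.** *Let $\bar a$ be a tuple of distinct points of $D^*$, and let $\Sigma$ be a set of formulas in a matching tuple of variables. Either some safe image of $\bar a$ satisfies $\Sigma$, or there are a finite $\Sigma_0\subseteq\Sigma$ and a gadget that accepts $\bar a$ but no tuple satisfying $\Sigma_0$.*

*In particular, if every finite subset of $\Sigma$ is satisfied by a safe image of $\bar a$, then so is $\Sigma$.*

*Proof.* Introduce a variable $X_a$ for each $a\in D^*$, and let $\iota$ be the assignment $X_a\mapsto a$. Write $\Sigma$ in the variables corresponding to $\bar a$. For every instance $J$ on finitely many variables $X_a$ for which $\iota$ is optimal, take the formula defining the optimal assignments of $J$. Let $\Theta$ be the set of these formulas.

If $X_a\mapsto e(a)$ satisfies $\Theta$, then $e$ is safe. Indeed, let $f$ be optimal for $I$, and obtain $J$ by replacing each variable $v$ with $X_{f(v)}$. Identifying variables cannot decrease the optimum, so $\iota$ is optimal for $J$ and $\mathrm{opt}(J)=\mathrm{opt}(I)$. Thus $e\circ f$ has cost $\mathrm{opt}(I)$.

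Suppose a finite subset $\Theta_0\cup\Sigma_0$ of $\Theta\cup\Sigma$ is unsatisfiable over $D^*$. By the sum rule, the union of the instances behind $\Theta_0$ is the required gadget. We add the distinguished variables if they are absent.

Otherwise, every finite subset is satisfiable over $D$, by packing with sufficiently large gaps. The compactness and Löwenheim–Skolem theorems give a solution of $\Theta\cup\Sigma$ in a countable structure elementarily equivalent to $(D;<,x\mapsto x+1)$. It remains to embed this structure into $D^*$.

Its classes of points at finite distance are convex and form a countable linear order, which embeds into $\mathbb Q$. Each class is isomorphic to $(D;<,x\mapsto x+1)$. For $\mathbb Z$ this is immediate. For $\mathbb Q$, Cantor's theorem gives an order isomorphism from an interval $[a,a+1)$ to $\mathbb Q\cap[0,1)$, which we extend to commute with adding $1$. Hence $\Theta\cup\Sigma$ has a solution in $D^*$, and this is the required safe map. ∎

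### 4.2 Tied Points

Two points are *tied* if no safe map sends them to different blocks. This is an equivalence relation, and safe maps preserve it. Since translations are safe, there is a subgroup $T$ of $D$ such that $a$ and $b$ are tied exactly when $b-a\in T$.

A *cell* is a set $\{j\}$ or a nonempty set $D\cap(j,j+1)$, where $j\in\mathbb Z$. By (∗), $T$ is a union of cells. An open interval generates $\mathbb Q$, so $T$ is $\{0\}$, $\mathbb Q$, or $d\mathbb Z$ for a positive integer $d$. For $t\in T$ with $t\ge0$, let
$$L(t)=\{\,|e(t)-e(0)| : e\text{ is safe}\,\}.$$

**Lemma 7.** *Let $t\in T$ be positive. The set $L(t)$ is a finite union of cells, and $t\in L(t)\subseteq T$. If $u\in L(t)$, then $L(u)\subseteq L(t)$. There is a gadget $G_t(x,y)$ that accepts $(0,t)$ and accepts only pairs whose distance lies in $L(t)$. Both $L(t)$ and $G_t$ may be taken to depend only on the cell of $t$.*

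*Proof.* Apply Lemma 6 to $(0,t)$ and $\Sigma=\{|x-y|>j:j\in\mathbb N\}$. No safe image satisfies $\Sigma$, so $L(t)$ is bounded. By (∗), it is a union of cells and depends only on the cell of $t$. The inclusions hold because the identity is safe, safe maps preserve tied pairs, and safe maps compose.

The condition $|x-y|\notin L(t)$ is therefore a formula, and no safe image of $(0,t)$ satisfies it. Lemma 6 gives $G_t$. By (∗), the same gadget works throughout the cell of $t$. ∎

Call **A** *rigid* if $T\ne\{0\}$ and there is an integer $\kappa\ge1$ such that
$$\bigl|\,|e(a)-e(b)|-|a-b|\,\bigr|\le\kappa$$
for all safe $e$ and all tied $a,b$. We first treat the case in which no two distinct points are tied.

**Lemma 8.** *If $T=\{0\}$, then* **A** *is bounded or ordinal.*

*Proof.* Assume that **A** is not bounded. Then no safe map sends an entire block into finitely many intervals of finite length. Otherwise we could move any optimal assignment into that block, apply the map, and pack the result into a fixed window.

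Let $F\subseteq D$ be the set of values of an optimal assignment. Choose a safe $e$ for which $e(F)$ meets as many blocks as possible, say $m+1$. Suppose distinct points $a,b\in e(F)$ share a block. Choose points $c_1,\dots,c_m\in e(F)$, one from each of the other blocks. As $a$ and $b$ are not tied, some safe $g$ makes them far.

Fix $j\in\mathbb N$. Choose $t_1,\dots,t_m\in D$ successively so that $g(c_i+t_i)$ is at distance greater than $j$ from $g(a)$, from $g(b)$, and from every earlier $g(c_h+t_h)$. Each choice excludes only finitely many intervals of finite length in the image, so it is possible by the first paragraph. Translate the block of each $c_i$ by $t_i$, and then apply $g$. This safe map puts $a,b,c_1,\dots,c_m$ at pairwise distance greater than $j$.

Since $j$ was arbitrary, Lemma 6 gives a safe map that sends these points to $m+2$ different blocks. This contradicts the choice of $e$. Thus $e(F)$ meets each block at most once, and it can be packed into $(k+1)\mathbb Z$. ∎

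In the remaining case, safe maps cannot stretch tied pairs by much.

**Lemma 9.** *If $T\neq\{0\}$, there is an integer $c\ge 0$ such that $|e(a)-e(b)|\le|a-b|+c$ for all safe $e$ and all tied $a,b$.*

*Proof.* Fix a positive $t\in T$, and let $\lambda=\sup L(t)$. This is a positive integer. Only finitely many cells meet $[0,\lambda+1]$, so some integer $c$ bounds all sets $L(\rho)$ with $\rho\in T\cap[0,\lambda+1]$.

Let $a\le b$ be tied, and put $j=\lfloor(b-a)/\lambda\rfloor$. Choose $u\in L(t)$ with $\lambda-u\le1/(j+1)$. Then $\rho=b-a-ju$ lies in $T\cap[0,\lambda+1]$. Go from $a$ to $b$ by $j$ steps of length $u$ and one step of length $\rho$. Since $L(u)\subseteq L(t)$, the images of the first $j$ steps have length at most $\lambda$. Hence
$$|e(a)-e(b)|\le j\lambda+c\le b-a+c. \qquad ∎$$

A single sufficiently strong contraction can now be repeated until every solution fits in a fixed window.

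**Lemma 10.** *If $T\ne\{0\}$, then* **A** *is bounded or rigid.*

*Proof.* Suppose **A** is not rigid. By Lemma 9, there are a positive $t\in T$ and a safe $g$ with
$$|g(t)-g(0)|\le t-2c-1 .$$
Let $s=\lceil2(t+c+1)\rceil$.

*Step 1: every finite set $F$ of pairwise tied points has a safe image of diameter less than $s$.* Let $a=\min F$, and suppose the diameter $\ell$ of $F$ is at least $s$. Choose $z\in a+t\mathbb Z$ with $\ell/2-t\le z-a\le\ell/2$. By (∗), some safe $g'$ sends $z$ and $z+t$ to points at distance at most $t-2c-1$.

Consider $x<y$ in $F$. If $x\le z$ and $z+t\le y$, then Lemma 9 gives
$$|g'(x)-g'(y)|\le(z-x+c)+(t-2c-1)+(y-z-t+c)\le\ell-1 .$$
Otherwise $y-x\le\ell/2+t$, and therefore
$$|g'(x)-g'(y)|\le\ell/2+t+c\le\ell-1 .$$
So $g'(F)$ is a set of pairwise tied points of diameter at most $\ell-1$. Repeating this proves the claim.

*Step 2: every finite $F\subseteq D$ has a safe image whose points are pairwise tied.* This is trivial if $T=\mathbb Q$, so let $T=d\mathbb Z$. For $j\ge1$, apply Step 1 to the $s+1$ points $0,jd,\dots,sjd$. Distinct tied points differ by at least $1$, so the image has at most $s$ points. Thus safe maps identify pairs at arbitrarily large finite distances.

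It follows that any far pair $a<b$ can be identified by a safe map. If not, Lemma 6 gives a gadget that accepts $(a,b)$ but no pair of equal points. By packing, it accepts every pair $a'<b'$ in $D$ with $b'-a'$ sufficiently large. Some safe map identifies such a pair, which is a contradiction.

Any untied pair can be made far and then identified. Hence, if a safe $e$ minimizes $|e(F)|$, the points of $e(F)$ are pairwise tied.

Apply Step 2 and then Step 1 to the values of an optimal assignment, and move the result into $D\cap[0,s)$. This shows that **A** is bounded. ∎

Lemmas 8 and 10 give the structural result.

**Theorem 11.** *Every finite difference language over $\mathbb Z$ or $\mathbb Q$ is bounded, ordinal or rigid.*

## 5 Rigid Languages are Hard

Let **A** be rigid with constant $\kappa$. The gadget $G_t$ measures the distance $t$ with error at most $\kappa$, but compactness gives no control over its size or width as $t$ grows. We also need to know what a gadget costs when it is violated. We solve these two problems first.

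### 5.1 Rulers and Tests

In a chain of fixed gadgets, errors may accumulate. We therefore use two chains. The links of the first can hardly be lengthened, and the links of the second can hardly be shortened.

**Lemma 12.** *There is an integer $\delta\ge1$ such that, for every positive multiple $N$ of $\delta$, there is a gadget $M_N(x,y)$ with the following properties.*

1. *It accepts $(0,N)$.*
2. *Every accepted pair $(a,b)$ satisfies $\bigl||b-a|-N\bigr|\le\kappa+1$.*
3. *It has pathwidth $O(1)$. The gadget and its optimum are computable in time polynomial in $N$.*

*Proof.* Fix $t\in T$ with $t>3\kappa+1$. Let $\mu=\inf L(t)$ and $\lambda=\sup L(t)$. These are integers, and $\mu\ge t-\kappa>2\kappa+1$. Put $\delta=\mu\lambda$. Then $\delta\in T$, since either $T=\mathbb Q$, or $T=d\mathbb Z$ and both extrema are attained.

For each $\theta\in\{\mu,\lambda\}$ we build a chain. Put $j=N/\theta$, and choose $u\in L(t)$ with $|u-\theta|\le1/j$. Define the marks
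$$a_i=iu\quad(0\le i<j),\qquad a_j=N.$$
All marks lie in $T$. The last step $a_j-a_{j-1}$ is within $1$ of $\theta$. Every step therefore lies in $[\mu-1,\lambda+1]$ and exceeds $2\kappa$. Introduce variables $x_0,\dots,x_j$, and add a copy of $G_{a_i-a_h}(x_h,x_i)$ whenever $i-h\in\{1,2\}$.

Let $M_N$ be the union of the chains, with their first variables identified as $x$ and their last variables as $y$. Every copy accepts the values given by the marks. The sum rule gives property 1. It also shows that an optimal assignment $f$ of $M_N$ is optimal for every copy.

We claim that $f$ is monotone along each chain. Let $\alpha$ and $\beta$ be two consecutive steps between marks. The corresponding steps of $f$ have lengths within $\kappa$ of $\alpha$ and $\beta$, so they are nonzero. If they had opposite directions, their outer endpoints would be at distance at most
$$|\alpha-\beta|+2\kappa<\alpha+\beta-\kappa.$$
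The copy of $G_{\alpha+\beta}$ forbids this, which proves the claim.

Thus $|f(y)-f(x)|$ is the sum of the step lengths in either chain. Each step except the last has length in $L(u)\subseteq[\mu,\lambda]$. The last has length within $\kappa+1$ of $\theta$. The chain for $\theta=\lambda$ gives
$$|f(y)-f(x)|\le(j-1)\lambda+\lambda+\kappa+1=N+\kappa+1.$$
The chain for $\theta=\mu$ likewise gives $|f(y)-f(x)|\ge N-\kappa-1$. This is property 2.

All subscripts of the gadgets used are at most $2\lambda+2$, so by Lemma 7 they come from a fixed finite family. A path decomposition can traverse each chain while storing $x$, $y$, three consecutive chain variables, and one gadget copy. The optimum is the sum of the optima of the copies. Finally, $u$ is easy to compute because $L(t)$ is a fixed finite union of cells. This proves property 3. ∎

We call $M_N$ a *ruler*. Next we turn it into a *test* whose penalty for a wrong distance does not depend on $N$. From here on, all assignments take values in $D$.

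**Lemma 13.** *There are integers $\gamma,K\ge1$ such that, for every positive multiple $N$ of $\delta$, there is a gadget $S_N(x,y)$ whose excess at $(a,b)$ is*

1. *zero if $b-a=N$;*
2. *at most $\gamma$ if $|b-a-N|\ge K$;*
3. *at least $\gamma$ if $\bigl||b-a|-N\bigr|\ge K$.*

*It has pathwidth $O(1)$. The gadget and its optimum are computable in time polynomial in $N$.*

*Proof.* Fix a positive $t\in T$. Let $P(x,y)$ consist of $G_t(x,z)$ and $G_t(y,z)$ for a fresh variable $z$. By symmetry and translation invariance, its excess at $(a,b)$ is a function $\nu(|a-b|)$. This function has finite range, satisfies $\nu(0)=0$, and is positive beyond $2\sup L(t)$.

Suppose $P$ has $m$ variables and $b-a>mk$. Every assignment extending $(a,b)$ has a gap larger than $k$ between consecutive values in $[a,b]$. Widening this gap preserves the cost. Hence $\nu$ is nonincreasing beyond $mk$. There are therefore integers $\gamma,K_0\ge1$ such that $\nu(\ell)=\gamma$ for all $\ell\ge K_0$.

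Let $S_N(x,y)$ consist of $\gamma$ copies of $M_N(x,y')$ and one copy of $P(y',y)$, where $y'$ is fresh. Put $K=K_0+\kappa+1$. By the sum rule, the optimum of $S_N$ is the sum of the optima of its parts. Setting $y'=a+N$ proves properties 1 and 2.

For property 3, let $b'$ be the value of $y'$. If $M_N$ does not accept $(a,b')$, each of its $\gamma$ copies has excess at least $1$. Otherwise
$$|b-b'|\ge\bigl||b-a|-|b'-a|\bigr|\ge K-(\kappa+1)=K_0,$$
so $P$ has excess $\gamma$. The remaining claims follow from Lemma 12, keeping $x$, $y$ and $y'$ in every bag. ∎

### 5.2 The Reduction

**Theorem 14.** *If* **A** *is rigid, there is a polynomial-time reduction from Binary CSP to* VCSP(**A**) *that increases the pathwidth by at most an additive constant.*

*Proof.* Take an instance with graph $H=(U,E)$, and number the elements of $\bigcup_uA_u$ as $1,\dots,r$. Define
$$s_i=B+i+(2r+1)i^2,\qquad\text{where } B=r+(2r+1)r^2.$$
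The sum $s_i+s_j$ determines $i+j$ and $i^2+j^2$, and hence the multiset $\{i,j\}$. Thus these numbers form a Sidon set: a positive difference $s_j-s_i$ determines $i$ and $j$. The shift by $B$ makes every sum larger than every difference. We need this because a ruler need not determine a direction.

Fix a multiple $\Delta$ of $\delta$ with $\Delta\ge3K$. Introduce a variable $z$ and a variable $x_u$ for each $u\in U$. Add the following tests.

- For each allowed pair on an edge $uv$, named so that its elements are $i\in A_u$ and $j\in A_v$ with $i<j$, add the *edge test* $S_{(s_j-s_i)\Delta}(x_u,x_v)$. Let $m$ be the number of edge tests.
- For each $u\in U$ and $i\in A_u$, add $m+1$ copies of the *vertex test* $S_{s_i\Delta}(z,x_u)$.

Let $Q$ be the total number of tests, and put $h=(m+1)|U|+|E|$. The budget is the sum of the optima of all tests plus $\gamma(Q-h)$. This construction takes polynomial time.

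To bound the pathwidth, take a path decomposition of $H$ and add $z$ to every bag. For each test, choose a bag containing its two distinguished variables. Next to it, insert copies of that bag, enlarged in turn by the bags of the test's decomposition. The width grows by a constant.

*Forward direction.* Suppose the choices $i(u)\in A_u$ form a solution. Set $z=0$ and $x_u=s_{i(u)}\Delta$. At least $h$ tests $S_N(x,y)$ then have $y-x=N$, and so have excess zero. For every other test, $y-x-N$ is a nonzero multiple of $\Delta$, so its excess is at most $\gamma$. Extending the assignment optimally inside each test meets the budget.

*Backward direction.* Suppose $f$ meets the budget. Say that a test $S_N(x,y)$ *passes* if $\bigl||f(y)-f(x)|-N\bigr|<K$. Every other test has excess at least $\gamma$, so at least $h$ tests pass.

For a fixed $u$, vertex tests can pass for at most one $i\in A_u$, because $\Delta\ge2K$. If none passed for some $u$, the number of passing tests would be at most $(m+1)(|U|-1)+m<h$. So each $u$ has a unique such element $i(u)$, and $f(x_u)-f(z)$ differs by less than $K$ from one of $\pm s_{i(u)}\Delta$. Exactly $(m+1)|U|$ vertex tests pass, and hence at least $|E|$ edge tests pass.

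Consider a passing edge test on $uv$ for the pair $i<j$. The number $(s_j-s_i)\Delta$ differs by less than $3K\le\Delta$ from one of
$$|s_{i(u)}-s_{i(v)}|\,\Delta\qquad\text{and}\qquad(s_{i(u)}+s_{i(v)})\,\Delta.$$
All three are multiples of $\Delta$, so it equals one of them. The sum is too large. The Sidon property then gives $\{i,j\}=\{i(u),i(v)\}$. At most one test passes on each edge, so exactly one does. Thus every edge receives an allowed pair. ∎

*Proof of Theorem 3.* If **A** is bounded or ordinal, Lemmas 4 and 5 give the algorithm and show that **A** is qualitative. Otherwise, **A** is rigid by Theorem 11. No pair is accepted by two of the rulers $M_\Delta,M_{2\Delta},\dots$, since $\Delta>2(\kappa+1)$. By Lemma 1, **A** is not qualitative. Theorems 2 and 14 give the lower bounds, and the $\|I\|^{O(w)}$ algorithm was given after Lemma 4. ∎

## 6 A Comparison with Absolute Time

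STP has binary relations $a\le x-y\le b$ and unary relations $a\le x\le b$, with integer or infinite endpoints. Unary constraints obtained by substituting $0$ into relations of a difference language are covered by Theorem 3: replace $0$ with a new variable, which increases the width by at most one. Absolute bounds that are added independently need a separate argument.

Call the relation $a\le x-y\le b$, where $a\le b$, a *delay* if $a>0$ or $b<0$. Call it a *deadline* if $0<b<\infty$ or $-\infty<a<0$. A relation can be both, as $x-y=1$ is.

**Theorem 15.** *Let* **A** *be a finite set of unary and binary STP relations. If* **A** *contains a delay and a deadline, then* MaxCSP(**A**) *has the lower bounds of Theorem 3(2). Otherwise, it is solvable in $2^{O(w\log w)}\|I\|$ time.*

*Proof.* Suppose both are present. After exchanging arguments if necessary, the delay has a lower endpoint $a\ge1$, and the deadline has a finite upper endpoint $b\ge1$. For a positive multiple $N$ of $ab$, connect $x$ to $y$ by a path of $N/a$ delays and by a path of $N/b$ deadlines. This gadget accepts exactly the pairs with $x-y=N$. By Lemma 1, the binary part of **A** is not qualitative, so Theorem 3 applies to it.

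For the remaining cases, let $k\ge1$ bound the absolute values of all finite endpoints. Satisfiable STP instances have integer solutions [9], so there is an integer optimal assignment.

If there is no delay, every binary interval contains $0$. Clamping all values to $[-k,k]$ moves differences towards $0$ without reversing their signs, and so preserves every satisfied constraint.

If there is no deadline, fix the integers in $[-k,k]$ and multiply all others by $2k+1$. This map is increasing and decreases no distance, so it preserves the satisfied binary constraints. It also preserves the unary ones.

In both cases there is an optimal assignment into $\{-k,\dots,k\}\cup(2k+1)\mathbb Z$. Let the pattern of such an assignment consist of its weak order and its values clamped to $[-k-1,k+1]$. Patterns determine all constraints, and compatible patterns have a common extension. The algorithm of Lemma 4 therefore applies. ∎

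When absolute bounds are combined with disjunctions, a new reason for tractability appears.

**Theorem 16.** *Let* **L** *consist of the following relations over $\mathbb Z$, each of which also requires its arguments to be nonnegative:*
$$x=0,\qquad x=1,\qquad x\ne y,\qquad y=x+1\ \Rightarrow\ z\le y+1.$$
*Then* **L** *is not qualitative, but* MaxCSP(**L**) *is FPT when parameterized by treewidth.*

*Proof.* Require $x_0=0$ and $x_1=1$, make $x_0,\dots,x_N$ pairwise distinct, and apply the ternary relation to each consecutive triple. By induction, the unique solution is $x_i=i$. With $x_N$ distinguished, this gadget accepts only $N$. By Lemma 1, **L** is not qualitative.

Now take an instance of treewidth $w$ and a largest satisfiable submultiset of its constraints. Let $f$ be a nonnegative solution of these constraints with minimum sum of values. Give each variable $v$ the colour $\lfloor f(v)/3\rfloor$.

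We claim that every variable $v$ has a neighbour of each colour $i$ smaller than its own. Otherwise, lower its value to $3i+1$, which differs by at least $2$ from the value of every neighbour. No selected unary constraint involves $v$, since $f(v)\ge3$. Disequalities remain true. A ternary constraint with $v$ in one of its first two positions now has a false premise. One with $v$ only in its third position remains true because the value decreased. This contradicts the minimality of $f$.

We finish with the familiar logarithmic bound for greedy colourings of degenerate graphs (cf. [11]). Let $n_i$ count the variables of colour at least $i$. They span at most $wn_i$ edges. Each variable of colour at least $i+2w$ has neighbours of all the colours $i,\dots,i+2w-1$. Thus $2w\,n_{i+2w}\le wn_i$, that is, $n_{i+2w}\le n_i/2$.

All values of $f$ are therefore below $6w(\log_2n+1)$. Dynamic programming over this domain takes $(w\log n)^{O(w)}\|I\|$ time. This is FPT, since $(\log n)^{O(w)}\le w^{O(w)}n$. ∎

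## 7 Concluding Remarks

For finite difference languages with finite costs, and assuming FPT ≠ W[1], optimization is fixed-parameter tractable by treewidth exactly when the language is qualitative. The gap is wide: the running time is either linear for each fixed width or, under ETH, requires an exponent that grows linearly with the width.

Three questions remain. First, our proof obtains its basic gadgets by compactness, and we do not know whether one can decide from the defining formulas which side of the dichotomy a language lies on. Second, Theorem 16 shows that a classification with arbitrary absolute bounds must include languages whose solutions grow logarithmically. Does a dichotomy still hold there? Third, our reduction relies on violating constraints, so it does not classify the decision problem CSP(**A**) by treewidth.
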